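# The Worst-Case Price of Logical Closure in Defenses Against Hyperparameter Deception

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooper et al. call a method of drawing conclusions from hyperparameter optimization *$t$-non-deceptive* if an adversary with compute budget $t$ cannot steer it to both a claim and its negation. They obtain this guarantee at cost sublinear in $t$ by requiring unanimity among repeated searches. Their reasoners must also be logically closed. We show that, in the worst case over tasks, closure makes sublinear cost incompatible with keeping reliable conclusions.

Suppose that reruns are independent, and that each claim which one search supports with probability at least $1-\eta>1/2$ must be kept with probability $\beta$. Then every closed defense has worst-case cost at least $\beta^\kappa t$, where $(1-\eta)^\kappa=1/2$. Unanimity, padded with unused searches, attains this bound when $\beta$ is a power of $1-\eta$ and the search configuration does not affect the distribution of outcomes.

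Our main theorem gives the same bound when only pairwise comparisons of algorithms must be kept and defended, provided that $\beta\ge 1/2+O(\eta)$. Its hard tasks come from Ramsey's theorem and are very large. The threshold $1/2$ cannot be lowered. If configurations change probabilities by a factor of at most $\Gamma$, and $\beta\le 1/2-2(1+\Gamma)\eta$, then a new closed rule defends all comparisons at cost $O(\Gamma\log t)$.

## 1 Introduction

An empirical paper rarely stops at one claim. It reports that algorithm $x$ beats $y$ and that $y$ beats $z$, and its readers infer that $x$ beats $z$. Each claim rests on a randomized hyperparameter optimization (HPO), which might have come out differently with another seed or another search configuration (another choice of *hyper-HPs*).

Cooper, Lu, Forde and De Sa [4] formalize both aspects of this situation. Their *epistemic HPO* (EHPO) maps experimental logs to a consistent, logically closed set of conclusions. It is *$t$-non-deceptive* if no formula $p$ allows a demon, who reruns experiments and discards logs, to force $p$ in expected time $t$ and also to force $\neg p$ in expected time $t$. Their defense repeats random search $R$ times and keeps the conclusions on which all repetitions agree. They prove that $R=O(\sqrt t)$ suffices.

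Unanimity is brittle, however. A claim that one search supports 95% of the time survives with probability $0.95^R$, which vanishes as the defense gets stronger. The experiments in [4] use a relaxed rule based on a supermajority vote, and such votes are not logically closed. Is there a better defense that is closed, cheap, and tolerant of occasional dissent?

**We show that in the worst case there is none, and that logical closure is the obstacle.** Our lower bounds apply to every closed defense, including one that knows the task in advance. They assume that the demon can rerun the honest procedure with fresh randomness. In summary, we:

- Define what it means for a defense to keep reliable conclusions, and reduce its cost to a single probability (Section 3).
- Prove that unanimity has exactly the optimal worst-case trade-off when hyper-HPs have no influence. When their influence is bounded and $\eta$ is small enough, its exponent is optimal up to a constant factor (Section 4).
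- Prove that transitivity alone forces the same trade-off for pairwise comparisons kept with probability slightly above $1/2$. Slightly below $1/2$, we construct a defense for comparisons whose cost is logarithmic in $t$ (Section 5).

## 2 Preliminaries: Problem Intuition and Prior Work

**An example illustrating the cost of closure.** Suppose that a search returns one of 100 equally likely rankings of five algorithms. A closed reasoner ends with a set $S$ of rankings that it has not ruled out, and concludes whatever holds throughout $S$. Ask it to conclude, with probability at least $3/4$, each statement that is true of at least 90 of the 100 rankings.

A random set of 90 of these rankings contains $S$ with probability at most $0.9^{|S|}$. Since $0.9^7<1/2$, we must have $|S|\le6$ with probability at least $1/2$. Also, $S$ avoids any fixed six rankings with probability at least $3/4$. So two independent outputs $S,S'$ are disjoint and of size at most six with probability at least $\frac12\cdot\frac14$. A uniformly random set $p$ of rankings then contains $S$ and avoids $S'$ with probability at least $2^{-12}$. Hence, for some $p$, each of $p$ and $\neg p$ is concluded with probability at least $2^{-15}$. **However much compute the reasoner uses, a demon with $2^{15}$ times as much deceives it.**

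The example also shows why the generic reasoner of [4, Section 5] does not help. That reasoner accepts a naive conclusion unless the demon could force its negation. With a budget of 60 searches, it rules out each unobserved ranking but never rules out two of the 100 jointly, so it is not closed.

**Prior work.** The example is a quantitative relative of Kyburg's lottery paradox [12]. In social choice, transitivity or deductive closure forces a rule that decides each issue separately to be an oligarchy, that is, unanimity within a subgroup [5, 8]. Filmus et al. [7] prove a robust version, and Barberà and Sonnenschein [3] study randomized issue-by-issue rules. Douven and Romeijn [6] use the lottery paradox to obtain a qualitative impossibility without the issue-by-issue assumption. We also drop that assumption, and we obtain sharp probabilities for arbitrary randomized rules.

In ML, Liang et al. [13] output sets of rankings that usually still intersect after one data point is removed. We need compatibility across independent, adversarially selected reruns. Our exponent has the same form as the lower bound for locality-sensitive hashing [15], which concerns equivalence relations. For orders, the value $1/2$ is familiar from the maximum acyclic subgraph problem [10]. We know of no earlier work that bounds the cost of closure in EHPO.

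## 3 Faithful Epistemic Hyperparameter Optimization

Let $W$ be a finite set of *worlds*, and identify each formula with the set of worlds where it holds. Background facts, such as transitivity of rankings, therefore count as tautologies. One undefended search, which we call a *naive run*, returns a world. We measure time in naive runs.

**Definition 1.** A **task** specifies $W$, a finite set of hyper-HPs $c$, and the law $P_c$ of a naive run under each $c$. It is **$\Gamma$-bounded** if $P_c(p)\le\Gamma P_{c'}(p)$ for all $c,c',p$. In a **ranking task**, $W$ is the set of strict rankings of finitely many algorithms, and a **comparison** is a formula "$x$ beats $y$."

The assumption of [4] is that search distributions have Rényi-$\infty$ divergence at most $\gamma$. It gives $\Gamma=e^{\gamma K}$ when a naive run's output depends only on its $K$ trials. Conversely, every task arises from random search with $K=1$: let the hyperparameter range over $W$ and determine the observed outcome.

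The reasoners of [4] are consistent *Type 1* reasoners. They believe tautologies, respect modus ponens, and believe no contradiction. On a finite $W$, such a reasoner believes the conjunction of all its beliefs. This gives the following equivalent definition.

**Definition 2.** A **defense** is any EHPO. We write $b_c(p)$ for the probability that its honest execution under $c$ concludes $p$. It is **closed** if its conclusions always have the form $\{p:S\subseteq p\}$ for a nonempty $S\subseteq W$.

A defense that concludes only tautologies is never deceived, so we need a notion of usefulness. **Informally**, a defense should usually keep what a naive run almost always finds. **Formally**,

**Definition 3.** A defense is **$(\eta,\beta)$-faithful** on a family of formulas if $P_c(p)\ge1-\eta$ implies $b_c(p)\ge\beta$, for every $c$ and every $p$ in the family. Its **deception rate** on a family closed under negation is
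$$\delta=\max_p\ \min\Big\{\max_c b_c(p),\ \max_c b_c(\neg p)\Big\}.$$
When no family is named, we mean all formulas.

We use the model in which Theorem 1 of [4] is proved. The demon starts with no logs, each run is completed once started, and each run uses fresh independent randomness. Any coins that the reasoner uses are part of the run.

**Lemma 1.** *Suppose that an honest execution takes expected time at most $N$. If the defense is $t$-non-deceptive on a family, then $N>\delta t$. The converse holds if the defense never concludes a contradiction, and concludes a non-tautology only when shown a single log whose run took time exactly $N$.*

*Proof.* The demon can repeat the honest execution under $c$, erasing failures, until $p$ is concluded. This takes expected time at most $N/b_c(p)$, which gives the first claim.

For the converse, one of $p,\neg p$ is a non-tautology that each run yields with probability at most $\delta$. Forcing it almost surely takes at least $1/\delta$ runs in expectation, and so takes time at least $N/\delta>t$. ∎

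A rule that uses $R$ naive runs can be *padded*: it demands a log of $N\ge R$ naive runs and ignores the extra ones. Any such $N>\delta t$ then defends it.

**Two baselines.** Fix a $\Gamma$-bounded task and put $\omega=1/(1+\Gamma)$. If $P_c(\neg p)<\omega$ for some $c$, then $P_{c'}(p)>(1-\omega)/\Gamma=\omega$ for all $c'$. Therefore
$$\text{one of } p,\neg p \text{ fails with probability at least }\omega\text{ under every }c.\tag{1}$$

*Unanimity* [4, Definition 7] takes $S$ to be the set of worlds returned by $R$ naive runs. It is closed, and by (1) it achieves
$$\beta=(1-\eta)^R,\qquad \delta\le(1-\omega)^R.\tag{2}$$
So $R=O(\Gamma\log t)$ already defends it, as is implicit in the proof in [4]. For fixed $\eta$, though, $\beta$ then tends to zero.

*Supermajority* concludes $p$ if $p$ fails in fewer than $\omega R/2$ runs. By (1) and the Chernoff bounds, it has $\delta\le e^{-\omega R/8}$ and is $(\omega/4,\,1-e^{-\omega R/12})$-faithful. It is cheap and tolerant, but it is not closed.

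## 4 Unanimity Is an Optimal Closed Defense

Define
$$\kappa=\kappa(\eta)=\frac{\ln2}{\ln(1/(1-\eta))}\le\frac{\ln 2}{\eta}.$$
For $\Gamma=1$, equation (2) reads $\delta\le\beta^\kappa$. No closed defense improves on this.

**Theorem 1.** *Let $\eta\in(0,1/2]$, $\beta\in(0,1]$, $\Gamma\ge1$ and $\varepsilon>0$. The following hold for all sufficiently large $m$.*

*(a) On the task with one hyper-HP and $m$ equally likely worlds, every closed $(\eta,\beta)$-faithful defense has $\delta\ge\beta^\kappa-\varepsilon$.*

*(b) If $\eta(\Gamma+4)\le10/3$, there is a $\Gamma$-bounded task with $m$ worlds on which every closed $(\eta,\beta)$-faithful defense has $\delta\ge\beta^{5.5/(\eta(\Gamma+4))}-\varepsilon$.*

We prove Theorem 1 in Appendix A. By Lemma 1, an honest budget $N$ that suffices on every task must satisfy $N\ge\beta^\kappa t$. In particular, for $N<t$,
$$\eta\le\frac{\ln2\cdot\ln(1/\beta)}{\ln(t/N)}.$$
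So a defense with cost $O(\sqrt t)$ and constant $\beta$ tolerates a dissent rate of only $O(1/\log t)$.

When $\Gamma=1$ and $\beta=(1-\eta)^R$, padded unanimity has cost $\max\{R,\lfloor\beta^\kappa t\rfloor+1\}$, which matches the leading constant. For general $\Gamma$, equation (2) gives $\delta\le\beta^{(1-\eta)/(\eta(1+\Gamma))}$. This exponent is within a factor of 11 of the one in part (b).

**Why many worlds?** Arrange $r^2$ equally likely worlds in a grid, and let $S$ be a random row together with a random column. This is a standard quorum system [14]. Any two outputs intersect, so $\delta=0$, and the rule is $(\eta,1-2\eta r)$-faithful. For fixed $\beta<1$, a positive bound in part (a) therefore needs $m=\Omega(1/\eta^2)$.

## 5 Defending Only Pairwise Comparisons

One could object that Theorem 1 asks too much, since few researchers care about every Boolean combination of their findings. We now require only comparisons to be kept, and only comparisons to be defended. All that remains of closure is that the concluded comparisons form a strict partial order.

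### 5.1 Above one half, the bound is unchanged

For $\eta<1/2$, put $\beta_0=\frac{\kappa}{2(\kappa-1)}$. This equals $\frac12+O(\eta)$ as $\eta\to0$. Define
$$\psi(\eta,\beta)=\begin{cases}\beta^\kappa,&\beta\ge\beta_0,\\[2pt] \kappa\beta_0^{\kappa-1}\,(\beta-\tfrac12),&\tfrac12<\beta<\beta_0.\end{cases}$$

**Theorem 2.** *Let $\eta\in(0,1/2)$, $\beta\in(1/2,1]$ and $\varepsilon>0$. There is a ranking task with one hyper-HP on which every closed defense that is $(\eta,\beta)$-faithful on comparisons has deception rate at least $\psi(\eta,\beta)-\varepsilon$ on comparisons.*

Thus the worst-case cost is linear in $t$ for every $\beta>1/2$. For $\Gamma=1$, unanimity remains exactly optimal whenever $(1-\eta)^R\ge\beta_0$. For example, $\psi(0.05,0.9)>0.24$. Suppose that a closed defense keeps each 95%-reliable comparison with probability 0.9. On some task, a demon with five times the honest budget can make it conclude either "$x$ beats $y$" or "$y$ beats $x$."

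We prove Theorem 2 in Appendix B. **Informally**, Ramsey's theorem gives a set of algorithms on which the defense responds only to their relative ranks. There we give each algorithm a *profile*, which records how often it is concluded to beat others. Conclusions can only run downward between profiles, so pairs with different profiles are ordered in a given direction at most half the time. Between equal profiles, transitivity forces the defense to behave like unanimity. Any success above $1/2$ must come from this second part.

### 5.2 Below one half, defense is cheap

The first part of that decomposition suggests a new rule. **Informally**, we give each algorithm a random offset, and a comparison pays for its dissenting runs out of the difference of offsets. Payments along a chain telescope, so transitive inference cannot accumulate much dissent. **Formally**,

**Definition 4.** The **offset defense** performs $R$ naive runs. Let $d(x,y)$ be the fraction of them in which $y$ beats $x$. It draws independent offsets $u_x$ uniformly from $[0,\omega/2]$ and sets
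$$x\succ y\iff d(x,y)<u_x-u_y.$$
It takes $S$ to be the set of rankings that extend $\succ$.

**Theorem 3.** *On every $\Gamma$-bounded ranking task, the offset defense is closed. For every $\eta$, it is $(\eta,\frac12-2(1+\Gamma)\eta)$-faithful on comparisons. Its deception rate on comparisons is at most $e^{-\omega R/8}$. For $t\ge2$, it is therefore $t$-non-deceptive on comparisons with $R=\lceil8(1+\Gamma)\ln t\rceil$.*

*Proof.* We have $d(x,x)=0$ and $d(x,z)\le d(x,y)+d(y,z)$, so $\succ$ is irreflexive and transitive. A strict partial order is the intersection of its linear extensions. Hence $S$ is nonempty, and the concluded comparisons are exactly those in $\succ$.

Given $d=d(x,y)$, the probability that $x\succ y$ is
$$\tfrac12\max\{0,1-2d/\omega\}^2\ge\tfrac12-2d/\omega.$$
Taking expectations with $\mathbb E d\le\eta$ gives faithfulness.

By (1), one direction of each pair, say "$x$ beats $y$," fails with probability at least $\omega$ under every hyper-HP. Concluding it requires $d(x,y)<\omega/2$, which has probability at most $e^{-\omega R/8}$ by the Chernoff bound. The stated $R$ gives $\delta t\le1<R$, so Lemma 1 applies. ∎

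The offset defense protects comparisons only, whereas the axiom of [4] covers all formulas. This restriction is unavoidable.

**Theorem 4.** *Let $\eta\in(0,1/2)$, $\beta\in(0,1]$ and $\varepsilon>0$, and let $s$ be an integer with $(1-\eta)^s<\eta$. There is a ranking task with one hyper-HP on which every closed defense that is $(\eta,\beta)$-faithful on comparisons has deception rate at least $\beta^s-\varepsilon$ on the family of all formulas.*

The proof is in Appendix B.

**To summarize**: for $\Gamma=1$, fixed $\eta\in(0,1/8]$ and fixed $\beta\in(0,1)$, the worst-case honest costs are as follows.

| Closed | Faithful on | Defended on | Range of $\beta$ | Cost |
|---|---|---|---|---|
| no | all formulas | all formulas | any | $O(\log t)$ |
| yes | all formulas | all formulas | any | $\ge\beta^\kappa t$ |
| yes | comparisons | all formulas | any | $\ge\beta^st$ |
| yes | comparisons | comparisons | $\beta>1/2$ | $\ge\psi(\eta,\beta)\,t$ |
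| yes | comparisons | comparisons | $\beta\le1/2-4\eta$ | $O(\log t)$ |

## 6 Conclusion and Practical Takeaways

The brittleness of the defense in [4] follows from the axioms that it satisfies. In the worst case, a closed reasoner that is defended on all formulas at sublinear cost must discard some very reliable conclusions almost always. We draw three recommendations.

- **Report what a defense keeps.** The budget $t$ says little without $\eta$ and $\beta$.
- **Do not chain supermajority conclusions.** Each one is defended, but their joint consequences need not be.
- **Choose which requirement to relax.** A defended partial order is cheap if only its comparisons need defending, and if each reliable comparison may be omitted slightly more than half the time.

Our bounds are worst-case, and we have not measured how closely real benchmarks approach them. The example in Section 2 is small, but the tasks in Theorems 2 and 4 have far more algorithms than any real study. We leave open how few algorithms suffice. We also leave open the cost of defending comparisons in the window $1/2-4\eta<\beta\le1/2$.

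## A Section 4 Appendix: The Lower Bound for All Formulas

Throughout the appendices, $A\subseteq[m]$ is *large* if $|A|\ge(1-\eta)m$. A *$\rho$-random* set includes each element independently with probability $\rho$. A *subcube* $Q$ is the family of subsets of $[m]$ obtained by fixing the membership of some coordinates, and $j(Q)$ is the number of fixed coordinates. For a measure $\nu$ on subcubes, $|\nu|$ is its total mass and $\nu(A\in Q)$ is the mass of the subcubes that contain $A$.

### A.1 Removing popular coordinates

The first step is a simple form of the passage to spread families used, for example, in [2].

**Lemma 2.** *Let $|\nu|\le1$, $k\in\mathbb N$ and $\tau>0$. There is a set $H\subseteq[m]$ with $|H|\le k/\tau$ for which the following holds. Let $\nu'$ be the restriction of $\nu$ to the subcubes that fix at most $k$ coordinates, none of them in $H$. For any random set $B$ with independent coordinates, with probability at least $3/4$,*
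$$\nu(B\in Q)\ge\int\Pr_B(B\in Q)\,d\nu'(Q)-2\sqrt{k\tau}.$$

*Proof.* Put $i$ in $H$ if the subcubes with $j(Q)\le k$ that fix $i$ have mass greater than $\tau$. These masses sum over $i$ to at most $k$, so $|H|\le k/\tau$.

The events $B\in Q$ and $B\in Q'$ are independent unless $Q$ and $Q'$ fix a common coordinate. Such pairs have $(\nu'\times\nu')$-mass at most $k\tau$. Hence $\nu'(B\in Q)$ has variance at most $k\tau$. Now apply Chebyshev's inequality and use $\nu\ge\nu'$. ∎

**Lemma 3.** *Fix $\eta\in(0,1)$, $\rho\in(0,1-\eta]$, $\beta\in(0,1]$ and $\varepsilon>0$, and let $m$ be sufficiently large. Suppose that a random set $S\subseteq[m]$ satisfies $\Pr(S\subseteq A)\ge\beta$ for every large $A$. Then, with probability at least $3/4$, a $\rho$-random set $B$ satisfies*
$$\Pr_S(S\subseteq B)\ge\beta^{\ln\rho/\ln(1-\eta)}-\varepsilon.$$

*Proof.* Take $\eta'\in(0,\eta)$ and put $a=\ln\rho/\ln(1-\eta')>1$. Apply Lemma 2 to the law $\nu$ of the subcube $\{A:A\supseteq S\}$. Write $Y=(1-\eta')^{j(Q)}$.

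Let $A$ be a $(1-\eta')$-random subset of $[m]\setminus H$. Since $|H|\le k/\tau$, it fails to be large with probability at most some $\zeta_m$, where $\zeta_m\to0$ for fixed $\eta',k,\tau$. Averaging the hypothesis over $A$ gives
$$\beta-\zeta_m\le\int Y\,d\nu'+(1-\eta')^k.$$
By Jensen's inequality, with the missing mass of $\nu'$ placed at $Y=0$,
$$\int\Pr_B(B\in Q)\,d\nu'=\int Y^a\,d\nu'\ge\Big(\int Y\,d\nu'\Big)^a.$$
So, with probability at least $3/4$,
$$\Pr_S(S\subseteq B)\ge\max\{0,\ \beta-\zeta_m-(1-\eta')^k\}^a-2\sqrt{k\tau}.$$
Choose $\eta'$ close to $\eta$, then $k$ large, then $\tau$ small, and finally $m$ large. None of these choices depends on the law of $S$. ∎

### A.2 Proving Theorem 1

**Part (a).** Faithfulness is exactly the hypothesis of Lemma 3. A uniformly random set $p$ and its complement are both $\frac12$-random. So, with probability at least $1/2$ over $p$, both $b(p)$ and $b(\neg p)$ are at least $\beta^\kappa-\varepsilon$.

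**Part (b).** The hyper-HPs are the sets $C\subseteq[m]$ with $m/5\le|C|\le m/2$. The law $P_C$ gives mass $w=5/((\Gamma+4)m)$ to each world outside $C$ and spreads the rest evenly over $C$. A world in $C$ then has mass $w+(1-wm)/|C|\in[w,\Gamma w]$, so the task is $\Gamma$-bounded.

Put $\tilde\eta=\eta(\Gamma+4)/5\le2/3$. Deleting at most a fraction $\tilde\eta$ of $[m]\setminus C$ removes $P_C$-mass at most $w\tilde\eta m=\eta$. Under hyper-HP $C$, the set $S\setminus C$ therefore satisfies the hypothesis of Lemma 3 with parameter $\tilde\eta$. The ground set is $[m]\setminus C$, which has at least $m/2$ elements.

Assign each world independently and uniformly to one of four classes $C_1,\dots,C_4$, and let $p=C_1\cup C_2$. With probability $1-o(1)$, both $C_1$ and $C_3$ are hyper-HPs. Given $C_1$, the set $C_2$ is a $\frac13$-random subset of its complement. So, when $C_1$ is a hyper-HP, Lemma 3 gives
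$$b_{C_1}(p)\ge\beta^{\ln3/\ln(1/(1-\tilde\eta))}-\varepsilon$$
with conditional probability at least $3/4$. The same holds for $b_{C_3}(\neg p)$. By a union bound, some partition satisfies both inequalities. The exponent is at most $(\ln3)/\tilde\eta\le5.5/(\eta(\Gamma+4))$. ∎

## B Section 5 Appendix: The Lower Bounds for Comparisons

### B.1 The hard tasks and their invariant limit

In the task $T(m,q)$, the algorithms are the points of $[q]^m$. A naive run draws $i\in[m]$ uniformly and ranks the algorithms by their $i$-th coordinates, with larger values better and ties broken lexicographically.

A tuple of points in $\mathbb R^m$ is *generic* if any two of its points differ in every coordinate. The *pattern* of a generic pair is $\operatorname{pat}(x,y)=\{i:x_i>y_i\}$. The *type* of a generic tuple is the array of its pairwise patterns. For a generic pair, a naive run finds that $x$ beats $y$ with probability $|\operatorname{pat}(x,y)|/m$.

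The comparisons concluded by a closed defense form a random strict partial order $\succ$. We use three conditions on it.

- **(C1)** $\Pr(x\succ y)\ge\beta$ for every generic pair with a large pattern.
- **(C2)** $\min\{\Pr(x\succ y),\Pr(y\succ x)\}\le\delta$ for all $x\ne y$.
- **(C3)** $\min\{\Pr(E\subseteq{\succ}),\Pr(E'\subseteq{\succ})\}\le\delta$ for any sets of ordered pairs $E,E'$ whose union is a directed cycle.

Faithfulness on comparisons implies (C1). Deception rate at most $\delta$ on comparisons implies (C2). Deception rate at most $\delta$ on all formulas implies (C3), because the conjunction of $E'$ entails the negation of the conjunction of $E$.

Fix a countable dense set $M\subset\mathbb R^m$ in which any two points differ in every coordinate. A *box* is the intersection of $M$ with a product of nonempty open intervals, possibly unbounded. By density, every type occurs in every box. Also, if two tuples in $M$ have the same type, then any finite extension of one is matched in type by an extension of the other.

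A random strict partial order on $M$ is *invariant* if its law on each finite tuple depends only on the tuple's type. Using Ramsey's theorem to make an arbitrary procedure depend only on order is a standard technique; see, for example, [1].

**Lemma 4.** *Fix $m,\eta,\beta,\delta$. Suppose that for every $q$ some random strict partial order on $[q]^m$ satisfies (C1) and (C2). Then some invariant random strict partial order on $M$ satisfies them. The same holds with (C3) in place of (C2).*

*Proof.* Call a product of $m$ sets of size $k$ a *$k$-grid*. The product Ramsey theorem [9, Section 5.1] says the following. For all $m,k,j,r$ there is a $q$ such that every $r$-coloring of the $k$-grids in $[q]^m$ is constant on the $k$-subgrids of some $j$-grid.

Identify each $k$-grid with $[k]^m$ by the coordinatewise increasing bijection. Color it by the law of the induced order, using finitely many colors, so that laws with the same color are within $1/j$ in total variation. Apply the theorem for $k=1,\dots,j$ in turn. For large enough $q$, this gives a $j$-grid $G_j$ in which subgrids of equal size have equal colors. A generic $k$-tuple spans a $k$-grid, and its type determines its position in that grid. So generic tuples of the same type in $G_j$ have laws within $1/j$ of each other.

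Enumerate $M$. Map its first $j$ points to a tuple of the same type in $G_j$, and pull back the random order. By a diagonal argument, the laws on all finite tuples converge along a subsequence of $j$. The limits are consistent, so Kolmogorov's extension theorem gives a random strict partial order on $M$. It is invariant by the previous paragraph. Each instance of (C1)–(C3) is a closed condition on the law of a finite tuple, so it passes to the limit. ∎

### B.2 The structure of invariant orders

The next lemma adapts the second-moment argument behind the theorems of de Finetti and Ryll-Nardzewski [11].

**Lemma 5.** *Let $O$ be a box, and let $(X_z)_{z\in O}$ be random variables with values in $[0,1]$. Suppose that for $z\ne z'$, the moment $\mathbb EX_zX_{z'}$ depends only on $\operatorname{pat}(z,z')$. Then there is a random variable $\bar X$ such that, for every finite nonempty $Z\subset O$, the average $X_Z=|Z|^{-1}\sum_{z\in Z}X_z$ satisfies*
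$$\mathbb E(X_Z-\bar X)^2\le1/|Z|.$$

*Proof.* Write $g(D)$ for the moment at pattern $D$, so that $g(D)=g(D^c)$. Given $D$ and $D'$, choose disjoint $n$-sets $Z,Z'\subset O$ such that pairs within each set have pattern $D$ or $D^c$, and all pairs in $Z\times Z'$ have pattern $D'$. Then
$$0\le\mathbb E(X_Z-X_{Z'})^2\le2/n+2g(D)-2g(D').$$
Letting $n\to\infty$ gives $g(D')\le g(D)$. Hence $g$ is a constant.

Now take any finite nonempty $Z,Z'\subset O$, and put $a_z=\mathbf 1_Z(z)/|Z|-\mathbf 1_{Z'}(z)/|Z'|$. Since $\sum_za_z=0$,
$$\mathbb E(X_Z-X_{Z'})^2=\sum_za_z^2\,(\mathbb EX_z^2-g)\le\frac1{|Z|}+\frac1{|Z'|}.$$
So the averages over growing sets converge in $L^2$ to a common limit $\bar X$. Letting $|Z'|\to\infty$ gives the bound. ∎

**Profiles.** Fix an invariant order. Let $f(A)=\Pr(x\succ y)$ for any pair with pattern $A$. For $x\in M$, the set $O_A(x)=\{z\in M\setminus\{x\}:\operatorname{pat}(x,z)=A\}$ is a box. On this box, the type of $(x,z,z')$ is determined by $\operatorname{pat}(z,z')$. So Lemma 5 applies to $X_z=\mathbf 1[x\succ z]$. Call the limit $h_A(x)$, and call $h(x)=(h_A(x))_{A\subseteq[m]}$ the *profile* of $x$. Profiles have four properties.

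**(P1)** *The joint law of the order and the profiles on a finite tuple depends only on its type.*

Approximate each $h_A(x)$ by an average over $n$ auxiliary points. A second tuple of the same type has an extension that matches these points in type, so the two approximations have the same joint law with the order. Each $L^2$ error is at most $n^{-1/2}$. Let $n\to\infty$.

**(P2)** *If $\operatorname{pat}(x,y)=A$, then $\Pr(x\succ y\mid h(x))=h_A(x)$.*

For bounded measurable $\varphi$, property (P1) shows that $\mathbb E[\mathbf 1[x\succ y]\varphi(h(x))]$ is the same for all $y\in O_A(x)$. Averaging over $y$ shows that it equals $\mathbb E[h_A(x)\varphi(h(x))]$.

**(P3)** *The law of $(h(x),h(y))$ is the same for all ordered pairs $x\ne y$. In particular, it is symmetric.*

Let $\varphi,\chi$ be measurable with values in $[0,1]$. By (P1), Lemma 5 applies on all of $M$ to $\varphi(h(z))$ and to $\chi(h(z))$. Call the limits $\bar\varphi$ and $\bar\chi$. Choose $n$-sets $Z,Z'$ such that every pair in $Z\times Z'$ has the same pattern as $(x,y)$. Averaging over these pairs and letting $n\to\infty$ gives
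$$\mathbb E[\varphi(h(x))\chi(h(y))]=\mathbb E[\bar\varphi\bar\chi].$$
The right side does not depend on $(x,y)$, and such products determine the joint law.

**(P4)** *Let $\operatorname{pat}(x,y)=A$, $B\setminus C\subseteq A$ and $C\setminus B\subseteq A^c$. Then $h_B(x)\ge h_C(y)$ almost surely on the event $x\succ y$.*

A point $z\in O_B(x)\cap O_C(y)$ must have $y_i<z_i<x_i$ for $i\in B\setminus C$, and $x_i<z_i<y_i$ for $i\in C\setminus B$. In each other coordinate it lies below both points or above both. The hypotheses make all these intervals nonempty, so the intersection is a box. On the event $x\succ y$, transitivity gives $\mathbf 1[x\succ z]\ge\mathbf 1[y\succ z]$. Average over points of this box and pass to the limit.

These properties yield the key step. It is a randomized counterpart of the oligarchy theorem [8], in which the part of the rule that is not an oligarchy succeeds at most half the time.

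**Lemma 6.** *For every invariant random strict partial order, there is a measure $\nu$ on subcubes, with $|\nu|\le1$, such that for all $A\subseteq[m]$,*
$$\nu(A\in Q)\ \le\ f(A)\ \le\ \nu(A\in Q)+\frac{1-|\nu|}{2}.$$

*Proof.* View a profile $u$ as a function on the Boolean cube. Define
$$Q(u)=\{A:\ u\text{ is nondecreasing in each }i\in A\text{ and nonincreasing in each }i\notin A\}.$$
The constraints act on each coordinate separately, so $Q(u)$ is empty or a subcube. If $A,A'\in Q(u)$, then $u$ does not depend on the coordinates in $A\triangle A'$. Hence $u$ takes a single value $v(u)$ on $Q(u)$. Put $v(u)=0$ if $Q(u)$ is empty.

Let $\pi(u)=\Pr(h(y)=h(x)\mid h(x)=u)$ and $\alpha=\Pr(h(x)=h(y))$. By (P3), neither depends on the pair $x\ne y$. For each subcube $Q$, define
$$\nu(\{Q\})=\mathbb E\Big[\min\{v(h(x)),\pi(h(x))\}\;\mathbf 1[Q(h(x))=Q]\Big].$$
Then $|\nu|\le\mathbb E\,\pi(h(x))=\alpha$.

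For the lower bound, (P2) gives
$$f(A)=\mathbb Eh_A(x)\ge\mathbb E\big[v(h(x))\,\mathbf 1[A\in Q(h(x))]\big]\ge\nu(A\in Q).$$

For the upper bound, take a pair $x,y$ with pattern $A$ and split the event $x\succ y$ in two.

*Equal profiles.* Apply (P4) with $B=C\cup\{i\}$ for $i\in A$, and with $B=C\setminus\{i\}$ for $i\notin A$. This shows that $A\in Q(h(x))$ almost surely on the event $\{x\succ y,\ h(x)=h(y)\}$. Given $h(x)$, this event has probability at most $\pi(h(x))$, and at most $h_A(x)$ by (P2). Moreover, $h_A(x)=v(h(x))$ when $A\in Q(h(x))$. So the event has probability at most $\nu(A\in Q)$.

*Different profiles.* By (P4) with $B=C$, the event $x\succ y$ almost surely implies $h(x)\ge h(y)$ in every entry. The event $\{h(x)\ge h(y),\ h(x)\ne h(y)\}$ is disjoint from the same event with $x$ and $y$ exchanged. By (P3) the two are equally likely. So this part has probability at most $(1-\alpha)/2\le(1-|\nu|)/2$. ∎

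### B.3 Proving Theorem 2

**Choosing parameters.** For $\eta'\in(0,\eta)$, let $\kappa'$ and $\beta_0'$ be the corresponding values of $\kappa$ and $\beta_0$. Let $\ell$ be the tangent line to $y\mapsto y^{\kappa'}$ at $y_*=\max\{\beta,\beta_0'\}$. Then $\ell$ is increasing, $\ell(y)\le y^{\kappa'}$ for all $y\ge0$, and
$$\ell(\tfrac12)=y_*^{\kappa'-1}\big(y_*-\kappa'(y_*-\tfrac12)\big)\le0,\qquad\ell(\beta)=\psi(\eta',\beta).$$
By continuity, we can fix $\eta'$ with $\ell(\beta)>\psi(\eta,\beta)-\varepsilon/3$. Next fix $k$ with $(1-\eta')^k\le1/2$, and $\tau$ with $2\sqrt{k\tau}\le\varepsilon/3$.

For $H\subseteq[m]$ with $|H|\le k/\tau$, let $A_H$ be the random set that includes each element of $H$ with probability $1/2$ and each other element with probability $1-\eta'$, independently. It fails to be large with probability at most some $\zeta_m\to0$, uniformly in $H$. Fix $m$ with $\ell(\beta-\zeta_m)\ge\ell(\beta)-\varepsilon/3$.

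**Passing to the limit.** Suppose that the theorem fails on $T(m,q)$ for every $q$. Lemma 4 then gives an invariant order that satisfies (C1) and (C2) with $\delta=\psi(\eta,\beta)-\varepsilon$. Take $\nu$ from Lemma 6, and take $H$ and $\nu'$ from Lemma 2. Put $Y=(1-\eta')^{j(Q)}$.

**Using faithfulness.** A subcube retained in $\nu'$ contains $A_H$ with probability at most $Y$, because $\eta'<1/2$. Any other subcube fixes a coordinate of $H$ or fixes more than $k$ coordinates. It therefore contains $A_H$ with probability at most $1/2$. By (C1) and the upper bound in Lemma 6,
$$\beta-\zeta_m\le\mathbb Ef(A_H)\le\int Y\,d\nu'+\frac{1-|\nu'|}{2}.$$
Since $2^{-j(Q)}=Y^{\kappa'}$, the properties of $\ell$ give
$$\int2^{-j(Q)}d\nu'\ \ge\ \int\ell(Y)\,d\nu'+(1-|\nu'|)\,\ell(\tfrac12)\ =\ \ell\Big(\int Y\,d\nu'+\frac{1-|\nu'|}2\Big)\ \ge\ \ell(\beta-\zeta_m).$$

**Finding a deceptive pair.** Apply Lemma 2 to a uniformly random set $B$ and to its complement. Both applications succeed with probability at least $1/2$. By the lower bound in Lemma 6, some $B$ therefore satisfies
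$$\min\{f(B),f(B^c)\}\ge\ell(\beta-\zeta_m)-2\sqrt{k\tau}>\psi(\eta,\beta)-\varepsilon.$$
A pair with pattern $B$ violates (C2), which is a contradiction. ∎

### B.4 Proving Theorem 4

Fix $\eta'\in(0,\eta)$ with $(1-\eta')^s<\eta$. Let $A_1,\dots,A_s$ be independent $(1-\eta')$-random subsets of $[m]$, and put $A_*=[m]\setminus\bigcap_jA_j$. By the law of large numbers, each of $A_1$ and $A_*$ fails to be large with probability at most some $\zeta_m\to0$. Fix $m$ with $\zeta_m<\beta$ and
$$(\beta-\zeta_m)^s-\zeta_m>\beta^s-\varepsilon.$$
Suppose that the theorem fails on $T(m,q)$ for every $q$. Lemma 4 then gives an invariant order that satisfies (C1) and (C3) with $\delta=\beta^s-\varepsilon$.

**Disjoint pairs.** By (P1), Lemma 5 applies to $X_z=h_A(z)$ on $M$. Call the limit $F(A)$, so that $\mathbb EF(A)=f(A)$. For any $2s$ distinct points $x_1,y_1,\dots,x_s,y_s$,
$$\Pr(x_j\succ y_j\text{ for all }j)=\mathbb E\prod_{j=1}^sF(\operatorname{pat}(x_j,y_j)).\tag{3}$$
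To see this, surround the points by boxes so small that moving the points within them preserves the type of the tuple. Such moves leave the left side unchanged. Averaging each $y_j$ over many points of its box turns the left side, in the limit, into $\mathbb E\prod_jh_{\operatorname{pat}(x_j,y_j)}(x_j)$. Averaging each $x_j$ in the same way gives (3). The limits are valid because all factors are bounded and converge in $L^2$.

**Choosing patterns.** By independence of the $A_j$, Jensen's inequality and (C1),
$$\mathbb E_{A_1,\dots,A_s}\,\mathbb E\prod_jF(A_j)=\mathbb E\big[(\mathbb E_{A_1}F(A_1))^s\big]\ge\big(\mathbb E_{A_1}f(A_1)\big)^s\ge(\beta-\zeta_m)^s.$$
The choices for which $A_*$ is not large contribute at most $\zeta_m$. So we can fix $A_1,\dots,A_s$ such that $A_*$ is large and $\mathbb E\prod_jF(A_j)>\beta^s-\varepsilon$.

**Closing the cycle.** We seek distinct points with $\operatorname{pat}(x_j,y_j)=A_j$ and $\operatorname{pat}(y_j,x_{j+1})=A_*$, where indices are taken modulo $s$. Note that $s\ge2$. Each coordinate belongs to at least one of $A_1,\dots,A_s,A_*$ and is missing from at least one. So the inequalities prescribed in that coordinate do not all point the same way around the cycle, and they extend to a linear order. The required points therefore exist in $M$.

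Let $E=\{(x_j,y_j)\}_j$ and $E'=\{(y_j,x_{j+1})\}_j$. Their union is a directed cycle. By (3),
$$\Pr(E\subseteq{\succ})>\beta^s-\varepsilon,\qquad\Pr(E'\subseteq{\succ})=\mathbb E\big[F(A_*)^s\big]\ge f(A_*)^s\ge\beta^s.$$
This violates (C3), which is a contradiction. ∎
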